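# Random Mutations and a Cube-Root Law in Adaptive Active Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive active automata learning uses a known reference model to learn a similar black-box system. One way to evaluate it is to learn random mutants of the reference. We ask how hard this task is when every input counts, including those spent on equivalence testing. Take an arbitrary Mealy machine with $n$ states and divert $d$ transitions. If an adversary chooses the diversions, learning the result takes $n^{\Theta(d)}$ inputs. We show that random diversions take $n^{\Theta(d^{1/3})}$ inputs, for $d$ between a constant and $\ln n/\ln\ln n$. For larger $d$, up to $n^{1/3}$, the logarithm of the cost is $\sqrt d$ up to factors polylogarithmic in $n$. The upper bounds hold for every reference, and the lower bounds hold for minimal references with two inputs and two outputs.

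## 1 Introduction

*Active automata learning* (AAL) infers a state machine from a system under learning (SUL) through output queries (OQs) and equivalence queries (EQs) [4]. A black-box SUL cannot answer EQs, so they are replaced by tests. The real cost of learning is therefore the total number of inputs sent to the SUL. Without prior knowledge, this number can be exponential in the number of states [13].

*Adaptive* AAL [9] gives the learner a *reference model* that resembles the SUL. Kruger, Junges and Rot [11] prove that their rebuilding and state matching rules discover all states without EQs when the SUL equals the reference, even if the initial state has moved. They study other changes experimentally, by mutating benchmark models at random and counting inputs. One of their basic mutations, $\mathit{mut}_5$, diverts a random transition to a random state.

We turn this experiment into a question: *for an arbitrary reference, how many inputs does it take to learn the result of $d$ random diversions?* With $n$ states and $k$ input symbols, trying the access sequences of all possible mutants costs $(kn)^{O(d)}$ inputs. Against adversarial diversions this is optimal, up to the constant in the exponent. To our knowledge, no better exponent was known for random ones.

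*Contributions.* Let $C_k(n,d)$ be the number of inputs needed for the hardest reference when $d$ transitions are diverted in expectation (Def. 3.1). For an absolute constant $d_0$, we prove:

| Bound | Range | Theorem |
|---|---|---|
| $C_k(n,d)\le (kn)^{O(d^{1/3})}$ | $d\le \ln n/\ln\ln n$ | 6.1 |
| $C_k(n,d)\le \exp(O(\sqrt d\,\log^5 (kn)))$ | $d\le n$ | 6.2 |
| $C_2(n,d)\ge \exp(\Omega(d^{1/3}\log n+\sqrt d))$ | $d_0\le d\le n^{1/3}$ | 7.1 |

Thus, for fixed $d$, the optimal cost is polynomial in $n$ of degree $\Theta(d^{1/3})$. Two ingredients may be useful elsewhere. First, in a randomly mutated machine, all reachable states can typically be reached through $O(d^{1/3})$ diverted transitions. Second, in any digraph with a few random edge failures, a family of paths of size independent of the graph is likely to connect two given vertices whenever they are still connected.

*Related work.* The closest work is [11], whose algorithm is extended in [12]. Like theory revision [8], these papers bound queries to a teacher that supplies counterexamples. Our learners receive none. Average-case analyses of learning typically draw the whole transition table or the outputs at random; see [15] and, recently, [6]. Our reference is arbitrary and only slightly perturbed, as in smoothed analysis.

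The diameter is known for random automata [2] and for connected graphs with added random edges [7,10]. A diversion also deletes an edge, so it can disconnect the graph. The exponent $1/3$ is familiar from critical percolation [14], whereas our upper bound needs no criticality assumption. Bounding a height by a sum of inverse queue lengths is due to Addario-Berry [1], and Lemma 4.2 adapts a time-reversal argument of Bellin et al. [5]. Cutting long paths at sampled vertices follows Ullman and Yannakakis [16]. The size of the replacement path coverings in [17] grows with the path length, which Lemma 5.2 avoids for random failures.

## 2 Overview

We give the intuition behind the two exponents. We call a diverted transition a *jump*.

*Access sequences suffice.* A set of words that reaches every state of the SUL allows learning without EQs [3]. The learner therefore has to guess paths through the mutant. Guessing one jump and its target costs a factor polynomial in $n$.

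*Taking jumps.* From the target of a jump, the unchanged transitions lead to further jumps. This resembles a branching process, which is deepest when each jump leads to one further jump on average. After $t$ steps, its fluctuations have order $\sqrt t$. Landing in explored parts of the machine has by then caused a loss of order $t^2/d$. These balance at $t\approx d^{2/3}$, after about $d^{1/3}$ generations.

*Avoiding jumps.* Consider a *ladder*: a path on which both inputs lead to the next state. Random diversions turn it into a combination lock, because the learner must pick the unchanged input wherever one was diverted. A ladder with $z$ jumps holds about a fraction $z/d$ of all states. If $z^2\ll d$, none of these jumps is likely to land on the ladder and provide a shortcut. This produces a lock of about $\sqrt d$ bits.

*Outline.* After the preliminaries (Sec. 3), we bound the number of jumps that must be taken (Sec. 4) and the cost of avoiding the others (Sec. 5). We combine these into learners (Sec. 6) and give lower bounds (Sec. 7). The proofs are in the appendix.

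## 3 Preliminaries

We fix a complete Mealy machine $\mathcal R=(Q,I,O,q_0,\delta,\lambda)$ with $|Q|=n\ge3$ and $|I|=k\ge2$. Its transition graph $G$ has one edge for each element of $Q\times I$. Two machines are *equivalent* if they produce the same outputs on all input words. A *state cover* is a set of words containing an access sequence for every reachable state. All constants in asymptotic notation are absolute.

**Definition 3.1.** Let $1\le d\le n$ and $\rho=d/(kn)\le 1/2$. Let $M$ contain each transition independently with probability $\rho$. The *random $d$-mutant* $\mathcal S$ arises from $\mathcal R$ by giving each transition in $M$ an independent uniform target in $Q$. The members of $M$ are the *jumps*, and a path of $G$ is *clean* if it avoids $M$.

We write $C_k(n,d)$ for the least $T$ such that, for every $\mathcal R$, some learner that knows $\mathcal R$ and $d$ poses OQs of total length at most $T$ and returns a machine equivalent to $\mathcal S$ with probability at least $2/3$.

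This is the mutation $\mathit{mut}_5$ of [11] applied at rate $\rho$, except that we do not redraw diversions that leave the behaviour unchanged. The learner may be randomized, and its computation time is not restricted.

**Lemma 3.2 (Angluin [3]).** Let $P\ni\varepsilon$ be a set of words of length at most $L$. There is a learner that poses at most $|P|(k+1)(k+n)$ OQs of length at most $L+n+1$, and that is correct whenever $P$ is a state cover of $\mathcal S$.

## 4 Exploring a Random Mutant

We generate $\mathcal S$ step by step. Let $v_0=q_0$, and let $v_1,v_2,\dots$ be uniform states, independent of each other and of $M$. Let $X_t$ be the set of states reachable by clean paths from $v_0,\dots,v_t$, with $X_{-1}=\emptyset$. Step $t$ *finds* the jumps whose source is in $X_t\setminus X_{t-1}$. Let $\xi_t$ be their number, and put
$$Z_t=\xi_0+\dots+\xi_t-t,\qquad \tau=\min\{t\mid Z_t=0\}\le|M|.$$

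A jump is *pending* if it has been found but has no target yet. At the start of step $t$, for $1\le t\le\tau$, we choose one of the $Z_{t-1}$ pending jumps uniformly and give it the target $v_t$. After step $\tau$, all other jumps get fresh uniform targets. The result is a random $d$-mutant whose set of reachable states is $X_\tau$.

The first lemma says that the number of pending jumps cannot stay small for long. Part (a) uses $k\ge2$.

**Lemma 4.1.** For an integer $z\ge1$, let $T_z=\{t<\tau\mid Z_t\le z\}$. Then

(a) $\ \mathbb E\sum_{t\in T_z}\big(1+\min(|\xi_{t+1}-1|,z)^2\big)=O(z^2)$;

(b) $\ \mathbb E|T_z|=O(\sqrt{zd})$.

For $1\le t\le\tau$, the *parent* of step $t$ is the step that found the jump receiving $v_t$. We write $s\prec t$ if $s$ is a proper ancestor of $t$.

**Lemma 4.2.** Let $a_0,a_1,\ldots\in[0,1]$ be functions of $M$ and $(v_t)_t$. Then
$$\mathbb E\max_{t\le\tau}\sum_{s\prec t}a_s\ \le\ \ln(d+1)+2\,\mathbb E\sum_{s<\tau}\frac{a_s\xi_s}{Z_s}.$$

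Let $h$ be the largest number of proper ancestors of a step. Every reachable state of $\mathcal S$ is reached by a path with at most $h$ jumps. The two lemmas yield the following bound.

**Theorem 4.3.** For every reference, $\mathbb E\,h=O(d^{1/3})$.

## 5 Avoiding Jumps

Between two jumps, an access sequence must follow a clean path, but the learner does not know $M$. We need small families of paths, fixed in advance, that are likely to contain a clean one. For short paths, repeated attempts suffice.

**Lemma 5.1.** For all $u,v\in Q$ and $j\ge1$, there is a set of at most $n^j$ simple $u$–$v$ paths with the following property. For every $\ell\ge0$, the probability that a clean $u$–$v$ path of length at most $\ell$ exists, but no member of the set is clean, is at most $(\rho\ell)^j$.

On a long path, this method may pay a factor $n$ for each of the $d$ jumps. The next lemma locates jumps only approximately, and its bound does not depend on $n$.

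**Lemma 5.2.** Let $G$ be any finite directed multigraph with vertices $u,v$, in which at most $d/\rho$ edges are marked *fragile*. Let $M$ contain each fragile edge independently with probability $\rho\le1/2$. For all integers $j\ge0$ and $m\ge1$, there is a set of at most $(4m^3)^j$ simple $u$–$v$ paths such that
$$\Pr\big[\,|M|\le j,\text{ a clean $u$–$v$ path exists, and no member is clean}\,\big]\le \frac{27jd}{\sqrt m}.$$

## 6 Learning without Equivalence Queries

Our learners concatenate words from the families of Sec. 5 and apply Lemma 3.2. A union bound over all $n$ states would make Lemma 5.2 too expensive. We use that lemma for only a few pairs of states, and approach each remaining state in $O(\log 2d)$ stages of rapidly decreasing length.

**Theorem 6.1.** If $d\le\ln n/\ln\ln n$, then $C_k(n,d)\le(kn)^{O(d^{1/3})}$.

For larger $d$, we stop the exploration once about $\sqrt d\log n$ jumps are pending. Their targets then provide shortcuts to all distant states.

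**Theorem 6.2.** For all $1\le d\le n$, $\ C_k(n,d)\le\exp\big(O(\sqrt d\,\log^5(kn))\big)$.

Neither learner uses the outputs of $\mathcal R$, so both theorems also hold if the outputs of $\mathcal S$ are changed arbitrarily. They also allow an unknown initial state that is independent of the diversions: take the union of the candidate state covers for all $n$ initial states.

## 7 Lower Bounds

One family of references exhibits both obstacles from Sec. 2. Let $I=\{a,b\}$, let $d\le n^{1/3}$ be large, and let $\ell=\Theta(1/\rho)$ and $L=O(\sqrt d/\rho)$. The reference consists of a sink and the following parts, each leading into the next.

1. The *first ladder* has $L$ states and starts in $q_0$. Both inputs advance.
2. The *fuse* is a path on which $a$ advances.
3. The *second ladder* has $L$ states.
4. A full binary *out-tree* has $g$ leaves.
5. Each leaf is the first state of a *chain* of $\ell$ states. The $j$-th state advances on the $j$-th letter of a periodic binary de Bruijn sequence of order $r=\lfloor\log_2\ell\rfloor$.
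6. Each chain leads to its own leaf of a full binary *in-tree*, in which siblings enter their parent on different inputs. The root leads to $q_0$ on $a$.

All other transitions lead to the sink. Each chain accounts for $\ell+3$ states, including its share of the trees. We can thus obtain exactly $n$ states with a fuse length in $[d^{1/4}\ell,\ d^{1/4}\ell+\ell+3)$, and then $g=\Theta(d)$.

The last state of one of the ladders is the *goal*. Its transitions output $1$, and all others output $0$. This machine is minimal. Indeed, every state is reachable, and each input acts injectively except for transitions into the sink. Every state other than the sink therefore has a word that leads it, and no other state, to the goal.

**Theorem 7.1.** There is a constant $d_0$ such that, for $d_0\le d\le n^{1/3}$,
$$C_2(n,d)\ge\exp\big(\Omega(d^{1/3}\log n+\sqrt d)\big).$$
This holds already for minimal references with two outputs.

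For comparison, Moore's combination lock argument [13] settles the adversarial case.

**Proposition 7.2.** If an adversary diverts at most $d$ transitions, then $(kn)^{O(d)}$ inputs suffice. For $k=2$ and $d_0\le d\le n^{1/3}$, some references require $n^{\Omega(d)}$ inputs.

## 8 Conclusion

We determined the order of the exponent in the cost of learning a machine after a few random diversions: it is $d^{1/3}$, against $d$ for adversarial ones. With many diversions, the cost is governed by avoiding jumps, and its logarithm is roughly $\sqrt d$. These are asymptotic statements about the hardest references. The constants are large, and we do not claim that our learners are practical.

**Future work.** For $d>\ln n/\ln\ln n$, our bounds on $\log C_2(n,d)$ differ by a factor polylogarithmic in $n$. We do not know whether Theorem 7.1 is tight throughout its range. It would also be useful to identify classes of protocol models for which the exponent is independent of $d$.

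## References

1. L. Addario-Berry. Most trees are short and fat. arXiv:1703.10652, 2017.
2. L. Addario-Berry, B. Balle, G. Perarnau. Diameter and stationary distribution of random $r$-out digraphs. *Electron. J. Comb.* 27, 2020.
3. D. Angluin. A note on the number of queries needed to identify regular languages. *Inf. Control* 51, 1981.
4. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 1987.
5. É. Bellin, A. Blanc-Renaudie, E. Kammerer, I. Kortchemski. Uniform attachment with freezing. arXiv:2308.00493, 2023.
6. Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
7. A. Flaxman, A. Frieze. The diameter of randomly perturbed digraphs and some applications. *Random Struct. Algorithms* 30, 2007.
8. J. Goldsmith, R. Sloan, B. Szörényi, G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artif. Intell.* 156, 2004.
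9. A. Groce, D. Peled, M. Yannakakis. Adaptive model checking. *Log. J. IGPL* 14, 2006.
10. M. Krivelevich, D. Reichman, W. Samotij. Smoothed analysis on connected graphs. arXiv:1307.4884, 2013.
11. L. Kruger, S. Junges, J. Rot. State matching and multiple references in adaptive active automata learning. arXiv:2406.19714, 2024.
12. L. Kruger, S. Junges, J. Rot. Error-awareness accelerates active automata learning. arXiv:2602.21674, 2026.
13. E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, 1956.
14. A. Nachmias, Y. Peres. Critical random graphs: diameter and mixing time. *Ann. Probab.* 36, 2008.
15. B. Trakhtenbrot, Ya. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.
16. J. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* 20, 1991.
17. O. Weimann, R. Yuster. Replacement paths and distance sensitivity oracles via fast matrix multiplication. *ACM Trans. Algorithms* 9, 2013.

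## A Proofs of Sections 3 and 4

### Proof of Lemma 3.2

Start with $W=I$. The *row* of $u\in P\cup PI$ lists the responses to the words of $W$ after $u$. While some $u,u'\in P$ have equal rows but $ui,u'i$ respond differently to some $w\in W$, add $iw$ to $W$. Each addition increases the number of distinct rows in $P$, so there are fewer than $n$ additions.

If $P$ is a state cover, equality of the final rows is an equivalence on the reachable states that respects outputs and transitions. The quotient is equivalent to $\mathcal S$ and can be read off the rows. ∎

### Proof of Lemma 4.1

We use two filtrations. For (a), time $t$ reveals $v_0,\dots,v_t$, the sets $X_0,\dots,X_t$ and the jumps with source in $X_t$. For (b), we fix $M$ and reveal $v_0,\dots,v_t$. In either case, write $\mathbb E_t$ and $\Pr_t$ for conditioning on time $t$, and put
$$\varphi_t(\theta)=\mathbb E_t\, e^{-\theta(\xi_{t+1}-1)}\qquad(\theta>0).$$

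The variable $\xi_{t+1}$ counts the jumps met by a clean search from a uniform state, confined to $Q\setminus X_t$. In the first filtration, the transitions of these states are still jumps independently with probability $\rho$. In the second, they are fixed. Since $X_t$ grows, $\varphi_t(\theta)$ is nondecreasing in $t$ in both.

*Two inequalities.* Let $Y_t=e^{-\theta Z_t}\in[0,1]$ for $t\le\tau$. For $t<\tau$, we have $\mathbb E_t[Y_{t+1}-Y_t]=Y_t(\varphi_t(\theta)-1)$. Let $\nu$ be the first $t$ with $\varphi_t(\theta)\ge1$ or $t=\tau$. By monotonicity,
$$\mathbb E\sum_{t<\tau}Y_t\,|\varphi_t(\theta)-1|=\mathbb E[Y_0-Y_\nu]+\mathbb E[Y_\tau-Y_\nu]\le2.$$
Put $\gamma_t=|\varphi_t(1/z)-1|+|\varphi_t(2/z)-1|$. Taking $\theta=1/z$ and $\theta=2/z$ gives
$$\mathbb E\sum_{t\in T_z}\gamma_t\le 2e+2e^2<21.\tag{1}$$
Moreover,
$$\mathbb E_t\big(e^{-(\xi_{t+1}-1)/z}-1\big)^2=\varphi_t(2/z)-2\varphi_t(1/z)+1\le2\gamma_t.$$
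Since $|e^{-x}-1|\ge\frac12\min(|x|,1)$ for all real $x$,
$$\mathbb E_t\min(|\xi_{t+1}-1|,z)^2\le8z^2\gamma_t.\tag{2}$$

*Part (a).* Let $p_i=\Pr_t[\xi_{t+1}=i]$. The left side of (2) is at least $1-p_1$. By (1) and (2), it suffices to bound $p_1$ away from $1$.

Let $\zeta=|X_{t+1}\setminus X_t|$. The search examines $k\zeta$ transitions, one at a time. Hence
$$\Pr\nolimits_t[\xi_{t+1}\ge1,\ k\zeta\le 1/(4\rho)]\le1/4.$$
Consider an outcome with $\xi_{t+1}=1$, and fix a clean spanning out-tree of the $\zeta$ new states. Exactly $(k-1)\zeta\ge k\zeta/2$ of their transitions are neither jumps nor tree edges. Adding one of these to $M$ leaves $X_{t+1}$ unchanged, gives $\xi_{t+1}=2$, and multiplies the probability of the outcome by at least $\rho$. Each outcome with $\xi_{t+1}=2$ arises in at most two ways. Therefore
$$2(1-p_1)\ge 2p_2\ge\rho\,\mathbb E_t[k\zeta/2;\ \xi_{t+1}=1]\ge\tfrac18\big(p_1-\tfrac14\big),$$
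which gives $p_1\le65/68$.

*Part (b).* Fix $M$ and let $m=|M|$. We prove the bound $O(\sqrt{zm})$, which suffices because $\mathbb E\sqrt{|M|}\le\sqrt d$. If $z\ge10^{-4}m$, use $|T_z|\le m$. Otherwise, let $\epsilon=\sqrt{z/m}<1/100$.

Call $t<\tau$ *calm* if $\gamma_t<\epsilon/z$. By (1), the expected number of times in $T_z$ that are not calm is at most $21z/\epsilon=21\sqrt{zm}$. It remains to count the calm times.

At a calm time, $\mathbb E_te^{-\xi_{t+1}/z}\le e^{-(1-\epsilon)/z}$, and (2) gives $\Pr_t[\xi_{t+1}>z]\le8\epsilon/z$. Thus
$$\mathbb E_t[\xi_{t+1};\ \xi_{t+1}\le z]\ \ge\ z\,\mathbb E_t[1-e^{-\xi_{t+1}/z}]-8\epsilon\ \ge\ 0.6(1-\epsilon)-8\epsilon\ \ge\ \tfrac12.$$

Let $A(v)$ be the set of jumps that step $t+1$ finds if $v_{t+1}=v$. For a jump $f$ and uniform $v$, put $q_f=\Pr_v[f\in A(v),\ |A(v)|\le z]$. We have just shown $\sum_fq_f\ge1/2$. Call $f$ *popular* if $q_f\ge1/(4m)$. The popular jumps contribute at least $1/4$ to this sum.

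Let $K_t$ be the number of popular jumps in $A'=A(v_{t+1})$ if $|A'|\le z$, and $0$ otherwise. Then $K_t\le z$ and $\mathbb E_tK_t\ge1/4$. Step $t+1$ replaces each $A(v)$ by $A(v)\setminus A'$, so
$$\varphi_{t+1}(1/z)-\varphi_t(1/z)\ \ge\ \frac{1}{ez}\,\mathbb E_v\big[|A(v)\cap A'|;\ |A(v)|\le z\big]\ =\ \frac1{ez}\sum_{f\in A'}q_f\ \ge\ \frac{K_t}{4ezm}.$$
Between the first and the last calm time, the nondecreasing sequence $\varphi_t(1/z)$ rises by at most $2\epsilon/z$. Hence $\sum_{t\text{ calm}}K_t\le8e\epsilon m+z$, where $z$ accounts for the last calm time. The expected number of calm times is at most four times this bound, which is $O(\sqrt{zm})$. ∎

### Proof of Lemma 4.2

Condition on $M$ and all $v_t$. This fixes $\tau$ and all $\xi_s$, $Z_s$, $a_s$. Implement the uniform choices with a list of the pending jumps. Each step removes the first entry (except step $0$), appends the jumps it finds, and applies an independent uniform permutation of the positions.

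Fix $t\le\tau$. After a step $s<t$, exactly one pending jump lies on the line of descent leading to $t$. Its position in the list is determined by the permutations of later steps. The permutation of step $s$ moves a uniform entry to that position, and $s\prec t$ holds exactly when this entry is one of the $\xi_s$ appended ones. Revealing the permutations backwards shows that the events $s\prec t$ are independent, with probabilities $\xi_s/Z_s$.

Since $e^a-1\le2a$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_{s\prec t}a_s\Big)\le\exp\Big(2\sum_{s<\tau}a_s\xi_s/Z_s\Big).$$
Sum over the $\tau+1$ values of $t$, take logarithms and apply Jensen's inequality. Then remove the conditioning, using $\mathbb E\ln(\tau+1)\le\ln(d+1)$. ∎

### Proof of Theorem 4.3

For $1\le s<\tau$, we have $\xi_s=1+Z_s-Z_{s-1}$, so
$$\xi_s/Z_s\le1/Z_s+\ln(Z_s/Z_{s-1}).$$
If $\tau\ge1$, then $Z_{\tau-1}=1$, so the logarithms sum to at most $0$. Lemma 4.2 with $a_s=1$ gives $\mathbb E h\le\ln(d+1)+2+2\,\mathbb E\sum_{s<\tau}1/Z_s$. By Lemma 4.1,
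$$\mathbb E\sum_{s<\tau}\frac1{Z_s}=\sum_{z\ge1}\frac{\mathbb E|T_z|}{z(z+1)}\le\sum_{z\le d^{1/3}}O(1)+\sum_{z>d^{1/3}}O\big(\sqrt d\,z^{-3/2}\big)=O(d^{1/3}).\qquad∎$$

## B Proofs of Section 5

### Proof of Lemma 5.1

Make up to $j$ attempts. Each takes a shortest $u$–$v$ path that avoids the jumps seen so far, with ties broken in a fixed way, and inspects it up to its first jump. An attempted path is determined by the positions at which the earlier attempts failed. Hence at most $n^j$ paths can occur, and these form our set.

If a clean path of length at most $\ell$ exists, every attempt has length at most $\ell$. Given the past, an attempt of that length fails with probability at most $\rho\ell$. ∎

### Proof of Lemma 5.2

If $G$ has no $u$–$v$ path, take the empty set. Otherwise fix a simple one, $P$. We use induction on $j$, taking $\{P\}$ for $j=0$.

Let $j\ge1$. For each fragile edge $e$ of $P$ we construct a graph $G_e$, to be used when $e$ is the first edge of $P$ in $M$. The *weight* of a set of edges is $\rho$ times its number of fragile edges, so the total weight is at most $d$.

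Suppose first that $P$ has more than $m^2$ fragile edges. Split $P$ into $m^2$ nonempty subpaths of weight at most $2d/m^2$, called *blocks*. Group these into $m$ *cells* of $m$ consecutive blocks. Let $J(e)$ be the block of $e$. A *bypass* of a cell is a path in $G$ from its first to its last vertex, of weight at most $d/\sqrt m$. It *serves* the edges of the cell that it avoids.

Let $F$ be a set of fragile edges. A fragile edge $e$ of $P$ is *relevant* for $F$ if $P$ avoids $F$ up to and including $e$, and $G-F-e$ has a $u$–$v$ path. It is *harmless* if $G-F-J(e)$ has a $u$–$v$ path.

**Claim.** There is a set $\mathcal B(F)$ of at most two bypasses per cell such that, outside a set of weight $12d/\sqrt m$, every relevant edge $e$ is harmless or has both of these properties:

- it is served by $\mathcal B(F)$;
- $G-F-J(e)$ has a $u$–$v$ path after adding an edge from the first to the last vertex of the cell of $e$.

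*Proof of the claim.* We may assume that a relevant edge exists. Let $P'$ be the longest prefix of $P$ avoiding $F$. Choose a simple $u$–$v$ path $\pi$ in $G-F$ that starts with a prefix $P''$ of $P'$ and afterwards visits no vertex of $P'$.

Discard the cells containing the first edge of $P$ after $P''$ and the first edge after $P'$, if these exist. This costs weight at most $4d/m$. Any other cell with a relevant edge lies in $P'\setminus P''$ or in $P''$. In the first case, $\pi$ avoids its edges, so they are harmless. In the second case, $\pi$ witnesses the second property. We now consider only cells in $P''$.

A *detour* is a path in $G-F$ from a vertex of $\pi$ to a later one, with no edge and no inner vertex on $\pi$. It *spans* the edges of $\pi$ between its ends. Every relevant edge of $\pi$ is spanned by a detour. If one detour spans a whole block, the edges of that block are harmless. We may thus ignore cells that are entirely spanned by one detour.

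For a remaining cell $C$, take the detour that ends last among those starting before $C$, and the detour that starts first among those ending after $C$, where these exist. They span a prefix and a suffix of $C$. Together they span every edge of $C$ that is spanned by a detour with an end outside $C$. All such edges are therefore harmless, except in two blocks. Discarding these blocks in all cells costs at most $4d/m$.

Let $U_C$ be the union of $C$ and all detours with both ends in $C$. No edge lies in $U_C$ for three remaining cells $C_1,C_2,C_3$, listed in order. Otherwise a detour of $C_1$ and a detour of $C_3$ would share an inner vertex, and joining them would give a detour spanning $C_2$. The weights of the $U_C$ thus sum to at most $2d$. At most $2\sqrt m$ of them exceed $d/\sqrt m$, and discarding those cells costs at most $4d/\sqrt m$.

In each other $U_C$, give capacity $2$ to the edges that lie on every path between the ends of $C$, and capacity $1$ to the rest. Every cut has capacity at least $2$. An integral flow yields two bypasses that share only edges of capacity $2$. One of them serves any given edge that is spanned by a detour in $U_C$. These bypasses form $\mathcal B(F)$, which proves the claim.

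*Fixing the bypasses.* Let $q_e$ be the probability that $\mathcal B(M)$ serves $e$. Draw $m$ independent copies $F_1,\dots,F_m$ of $M$. The edges served by $\mathcal B(M)$ but by no $\mathcal B(F_i)$ have expected weight
$$\sum_{e\text{ fragile}}\rho\, q_e(1-q_e)^m\le d/m.$$
Fix $F_1,\dots,F_m$ for which this bound holds in expectation over $M$. For each $e$ served by some $\mathcal B(F_i)$, choose such a bypass $\beta(e)$.

To obtain $G_e$, delete $J(e)$ and make the edges of $P$ before $J(e)$ non-fragile. If $\beta(e)$ is defined, also add a non-fragile edge from its start to its end. In the case that $P$ has at most $m^2$ fragile edges, use the same definition with $J(e)=\{e\}$ and no bypasses. In both cases, the pair $(J(e),\beta(e))$ takes at most $m^2(2m+1)\le3m^3$ values.

Our set consists of $P$ and the sets for the graphs $G_e$ with parameter $j-1$. In the latter, we replace the added edge by $\beta(e)$ and remove cycles. The size is at most $1+3m^3(4m^3)^{j-1}\le(4m^3)^j$.

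*Failure probability.* If the set fails, $P$ has a first edge $e$ in $M$, and $G_e$ has at most $j-1$ edges in $M$. Given $e$, the fragile edges of $G_e$ are still in $M$ independently with probability $\rho$. One of three events must occur.

1. $G-M$ has a $u$–$v$ path, but $G_e-M$ has none. This is impossible if $J(e)=\{e\}$. Otherwise, $e$ is relevant for $F=M\setminus\{e\}$. It was either discarded in the claim, or is served by $\mathcal B(F)$ and by no $\mathcal B(F_i)$. The outcome $M$ has at most $2\rho$ times the probability of the outcome $F$. Summing over $F$ and $e$ bounds the probability by $2(12d/\sqrt m+d/m)\le26d/\sqrt m$.
2. The bypass $\beta(e)$ meets $M$. As it avoids $e$, this has probability at most $d/\sqrt m$.
3. The set for $G_e$ fails. By induction, this has probability at most $27(j-1)d/\sqrt m$.

The three bounds sum to $27jd/\sqrt m$. ∎

## C Proofs of Section 6

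### Proof of Theorem 6.1

For bounded $n$, apply Lemma 3.2 to all words of length less than $n$. So let $n$ be large, and put $x=\lceil n^{3/d}\rceil$. Then $x\ge\ln^3n$, $d\le x^{1/3}$ and $x^d\le n^4$. Let
$$r=\lceil\log_2d\rceil,\qquad x_i=x^{2^i},\qquad V_i=\{v_0,\dots,v_{x_i^2}\}\quad(0\le i\le r).$$
The sets $V_i$ are nested and independent of $M$, and $x_r>n$.

For $u,v\in Q$, let $\Pi(u,v)$ be the union of two sets. The first is given by Lemma 5.1 with $j=14$. The second is given by Lemma 5.2 with $j=\lceil100d\rceil$ and $m=x^{12}$, applied to $G$ without the transitions leaving $v$. Let $\Pi$ be the set of input words of all these paths. Then $|\Pi|=n^{O(1)}$ and $\varepsilon\in\Pi$.

For a suitable constant $c$, the following hold together with probability at least $0.9$.

1. *We have $|M|\le100d$ and $h\le cd^{1/3}$.* Each fails with probability at most $0.01$, by Markov's inequality and Theorem 4.3.

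2. *Let $u\in V_0$, and let $v$ be in $V_0$ or the source of a jump. If a clean $u$–$v$ path exists, then $\Pi(u,v)$ contains one.* The failure event in Lemma 5.2 is independent of the transitions leaving $v$. So the probability that (1) holds and (2) fails is at most
$$(x^2+1)(x^2+1+d)\cdot27\lceil100d\rceil d/x^6=o(1).$$

3. *Let $i<r$, $u\in V_i$ and $v\in V_{i+1}$. If a clean $u$–$v$ path of length at most $n/x_i$ exists, then $\Pi(u,v)$ contains a clean path.* By Lemma 5.1, this fails with probability at most $\sum_i4x_i^6(d/x_i)^{14}\le\sum_i4/x_i=o(1)$.

4. *Fix, as a function of $M$, a simple clean path for each pair that has one. For all $i\le r$, each such path of length at least $n/x_i$ meets $V_i$ at most $n/x_i$ steps before its end.* This fails with probability at most $n^2\sum_ie^{-x_i}=o(1)$.

Assume (1)–(4), and let $u$ be reachable in $\mathcal S$. Then $u$ has a clean path from some $v_t$ with $t\le\tau\le100d\le x^2$. Following the ancestors of $t$ and using (2), we reach $v_t$ by at most $h$ words from $\Pi I$.

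On the fixed path from $v_t$ to $u$, let $u_i$ be the last state in $V_i$. It exists because $v_t\in V_0$. The states $u_0,\dots,u_r$ appear in this order. By (4), $u_i$ is at most $n/x_i$ steps before $u$, so $u_r=u$. By (2) and (3), $r+1$ words from $\Pi$ lead from $v_t$ through $u_0,\dots,u_r$.

Hence $(\Pi\cup\Pi I)^{\lceil cd^{1/3}\rceil+r+1}$ is a state cover, and Lemma 3.2 applies. ∎

### Proof of Theorem 6.2

Let $\ell=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$. A *leg* is a clean path of length at most $\ell$, followed by at most one transition of $\mathcal S$. The *cost* of a path is the least number of legs into which it splits. A path of length $L$ with $j$ jumps has cost at most $j+1+L/\ell$.

Apply Lemma 5.1 to all pairs with $j=\lceil\log_2(100n^2)\rceil$. With probability at least $0.99$, the ends of every leg are connected by a word from a fixed set of size $\exp(O(\log^2(kn)))$. By Lemma 3.2, it suffices to show that, with probability at least $0.9$, all reachable states are reached at cost $O(\sqrt d\log^3(kn))$.

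*Step 1: stopping the exploration.* Let $y=\lceil\sqrt d\ln(100n)\rceil$, and let $\sigma$ be the first $t$ with $Z_t=0$ or $Z_t\ge y$. For $s<\sigma$, we have $\xi_s\le Z_s<y$. Put $W=\max_{t\le\sigma}\sum_{s\prec t}\xi_s$. Lemma 4.2, with $a_s=\xi_s/y$ for $s<\sigma$ and $a_s=0$ otherwise, gives
$$\mathbb EW\le y\ln(d+1)+2\,\mathbb E\sum_{s<\sigma}\xi_s^2/Z_s.$$
The term for $s=0$ is less than $y$. Group the other terms by the power of two $z\le2y$ with $z/2\le Z_s<z$. In this group, $s-1\in T_z$ and $\xi_s^2\le2+2\min(|\xi_s-1|,z)^2$. By Lemma 4.1(a), the group contributes $O(z)$ in expectation. So $W=O(y\log(kn))$ with probability at least $0.99$.

*Step 2: the explored part is cheap.* Perform each step by breadth-first search, examining transitions one at a time. Each is a jump with probability $\rho$, independently of the past. Let $\Lambda=\lceil4\ln(100kn)\rceil$. With probability at least $0.99$, any $\Lambda\ell$ consecutively examined transitions include a jump.

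In that case, the source of the $i$-th jump found in step $s$ has clean distance at most $i\Lambda\ell$ from $v_s$. Every state of $X_s\setminus X_{s-1}$ has clean distance at most $(\xi_s+1)\Lambda\ell$ from $v_s$. So each $v_t$ with $t\le\sigma$ is reached at cost at most $W\Lambda$. Put $H=(W+y)\Lambda=O(\sqrt d\log^3(kn))$.

If $Z_\sigma=0$, all reachable states are reached at cost at most $H$, and we are done. Otherwise, call the $y$ earliest-found jumps pending after step $\sigma$ the *spares*. Each is among the first $y$ jumps found in its step, so its target is reached at cost at most $H$.

Let $\mathcal S^-$ be $\mathcal S$ with the spares deleted. Given $M$ and the exploration up to $\sigma$, all unassigned targets are independent and uniform. The targets of the spares therefore remain independent and uniform when we also condition on $\mathcal S^-$.

*Step 3: distant states can be reached from many states.* Let
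$$b=\lceil n/\sqrt d\rceil,\qquad j=1+\lceil6db/n+\log_2(100d)\rceil,\qquad c=j+1+2b/\ell=O(\sqrt d).$$
For $K\subseteq M$, let $D(K)$ be the set of states with a clean path of length at most $b$ to the source of a member of $K$. Call $K$ *bad* if $|K|=j$, $|D(K)|<b$, and at least $j-1$ members of $K$ have their target in $D(K)$. Since $D(K)$ does not depend on the targets, the expected number of bad sets is at most
$$\frac{d^j}{j!}\,j\Big(\frac bn\Big)^{j-1}\le d\Big(\frac{e\,db}{n(j-1)}\Big)^{j-1}\le d\,2^{-(j-1)}\le0.01.$$
Assume that there is none.

Let $B(u)$ be the set of states with a path to $u$ in $\mathcal S^-$ of cost at most $c$. We claim that if some state outside $B(u)$ has a path to $u$ in $\mathcal S^-$, then $|B(u)|\ge b$. Take such a path that is simple. Since its cost exceeds $c$, it has a shortest suffix that has length $b$ or contains $j$ jumps.

If this suffix has length $b$, its $b+1$ states lie in $B(u)$. Otherwise, let $K$ be its set of $j$ jumps. All but the last have their target in $D(K)$. As $K$ is not bad, $|D(K)|\ge b$. Each state of $D(K)$ reaches $u$ in $\mathcal S^-$ within $2b$ steps and $j$ jumps, so $D(K)\subseteq B(u)$.

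*Step 4: shortcuts.* With probability at least $1-ne^{-yb/n}\ge0.99$, every $B(u)$ of size at least $b$ contains the target of a spare. A reachable state $u$ has a path in $\mathcal S^-$ from $q_0$ or from the target of a spare. Either this starting state is in $B(u)$, or $|B(u)|\ge b$ by Step 3. In both cases, $u$ is reached at cost at most $H+c$. The four steps fail with total probability at most $0.04$. ∎

## D Proofs of Section 7

### Proof of Theorem 7.1

Here $\rho=d/(2n)$, and $o(1)$ refers to $d\to\infty$, uniformly in $n\ge d^3$.

*Reduction to one word.* Call a word *direct* if, read from $q_0$ in $\mathcal S$, it visits the goal before returning to $q_0$. Fix the coins of a learner that sends at most $T$ inputs. Run it with all outputs equal to $0$, list its queries, and let $\mathcal H$ be its answer. If $\mathcal H$ outputs $1$ on some word of length at most $n$, add one such word to the list.

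Suppose that the goal is reachable in $\mathcal S$, but no listed word visits it. Then the learner returns $\mathcal H$, and this answer is wrong. If a listed word does visit the goal, one of its suffixes is direct. So, for any event $\mathcal E$,
$$\Pr[\text{success}]\le\Pr[\text{goal unreachable}]+\Pr[\neg\mathcal E]+(T+n)\sup_w\Pr[\mathcal E,\ w\text{ is direct}].\tag{3}$$

*Generations.* Let $M_1$ be the set of jumps with source outside the chains. Let $M_{j+1}$ consist of the jumps, not in an earlier generation, whose source is reached from the target of a member of $M_j$ by a clean path inside a chain. The expected number of jumps reached in this way from a uniform state of an unexplored chain is
$$\mu=\mu(\ell)=\frac2\ell\sum_{i=1}^{\ell}\big(1-(1-\rho)^i\big).$$
Earlier exploration of a chain only truncates the search. Hence $\mathbb E|M_{j+1}|\le\mu\,\mathbb E|M_j|$. The fraction of states outside the chains is $\alpha=2L/n+O(d^{-3/4})$, and $\mathbb E|M_1|=\alpha d$.

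For $H\in\mathbb N\cup\{\infty\}$, let $\mathcal E_H$ be the event that:

1. no jump starts in the sink or the in-tree;
2. some $a$-transition of the fuse is a jump;
3. no ladder state is the source of two jumps;
4. all jumps of the first $H$ generations land in chains.

The first three conditions fail with probabilities $O(d\rho)$, $e^{-\Omega(d^{1/4})}$ and at most $2L\rho^2$, all of which are $o(1)$. The targets of $M_j$ are independent and uniform given $M_j$. Thus
$$\Pr[\neg\mathcal E_H]\le\alpha^2d\sum_{0\le j<H}\mu^j+o(1).\tag{4}$$

Assume $\mathcal E_H$, and consider the run of a direct word that takes a jump before visiting the goal. By condition 2, its first jump is in $M_1$, and so lands in a chain. By condition 1, leaving a chain through an unchanged transition leads only to the sink or back to $q_0$. The run must therefore stay in the chains until a jump lands outside them. The generation rises by at most one per jump, so:

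$(*)$ The run takes at least $H+1$ distinct jumps and stays in the chains between the first and the last of them. For $H=\infty$, there is no such run.

*The bound $\exp(\Omega(\sqrt d))$.* Put the goal at the end of the first ladder. Take $\ell=\lfloor1/(4\rho)\rfloor$ and $L=\lceil\sqrt d/(20\rho)\rceil$. Then $\mu\le\rho(\ell+1)\le1/2$ and $\alpha=(1/5+o(1))/\sqrt d$. By (4), $\Pr[\neg\mathcal E_\infty]\le0.08+o(1)$. The goal is reachable under condition 3.

By $(*)$, on $\mathcal E_\infty$ a direct word passes the ladder without a jump. For a fixed word, this has probability at most $(1-\rho)^{L-1}\le2e^{-\sqrt d/20}$. By (3), success probability $2/3$ requires
$$T+n\ge\tfrac14e^{\sqrt d/20}.\tag{5}$$

*The bound $n^{\Omega(d^{1/3})}$.* Put the goal at the end of the second ladder, and take the largest $\ell$ with $\mu(\ell)\le1$. The formula for $\mu$ gives
$$2-\frac2{\rho\ell}\le\mu(\ell)\le\rho(\ell+1),\qquad0\le\mu(\ell+1)-\mu(\ell)\le2\rho.$$
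So $1/\rho-2\le\ell\le2/\rho$ and $\mu\ge1-2\rho$. Let
$$\kappa=d^{1/3},\qquad A=30,\qquad L=\lceil A\kappa/\rho\rceil,\qquad H=\lfloor\kappa/(200A^2)\rfloor.$$
Then $\alpha=(4A+o(1))/\kappa^2$, and (4) gives $\Pr[\neg\mathcal E_H]\le0.08+o(1)$.

We first show that the goal is likely to be reachable, using the exploration of Sec. 4. With probability $1-o(1)$, condition 3 holds and the first ladder has at least $A\kappa$ jumps. Step $0$ then finds all of them.

If $v_t$ lies in a chain containing none of $v_1,\dots,v_{t-1}$, let $\xi'_t$ count the jumps reached from $v_t$ by a clean path inside that chain. Otherwise let $\xi'_t=0$. No jump is counted twice, so on the event above,
$$Z_t\ge A\kappa+\sum_{i=1}^t(\xi'_i-1).$$
Let $t\le\lceil\kappa^2\rceil$, and condition on the earlier $v_i$ and $\xi_i'$. For large $d$, the mean of $\xi'_t$ is at least $\mu(1-\alpha-t\ell/n)\ge1-5/\kappa$. Its second moment is at most $20$, because it is dominated by a binomial variable of mean $2\ell\rho\le4$.

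The total expected loss over these steps is less than $6\kappa$. By Kolmogorov's maximal inequality for martingales, $Z_t$ stays positive throughout, except with probability $20/(A-6)^2+o(1)<0.04$. One of these $v_t$ lies in the second ladder, except with probability $e^{-\kappa^2L/n}\le e^{-2A}$. The goal is thus reachable with probability at least $0.95$.

Now fix a word and extend it arbitrarily to an infinite word. On $\mathcal E_H$, condition 2 forces a direct word to take a jump, so $(*)$ applies. Reveal the run step by step. When it takes one of its first $H$ distinct jumps for the first time, the target $v$ is uniform given the past. Let $w'$ be the next $r$ letters. For the run to take another new jump before leaving the chains, $v$ must lie in a chain and one of the following must hold.

- The word $w'$ equals the $r$ letters of the de Bruijn sequence starting at the position of $v$. This holds for at most two positions per chain, so it has probability at most $2/\ell$.
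- The run of $w'$ from $v$ in $\mathcal R$ meets a jump before it has left the chain. This has probability at most $Hr/n$ for the jumps already seen, and at most $r\rho$ for the others.

The sum of these probabilities is $O(n^{-2/3}\log n)\le n^{-1/2}$. Therefore $\Pr[\mathcal E_H,\ w\text{ is direct}]\le n^{-H/2}$ for every $w$. By (3), success probability $2/3$ requires
$$T+n\ge\tfrac12n^{H/2}.\tag{6}$$

Both (5) and (6) hold for $T=C_2(n,d)$. For large $d_0$, (6) implies $T\ge n$, and the larger of the two bounds gives the theorem. ∎

### Proof of Proposition 7.2

There are at most $(kn^2+1)^d$ mutants. Apply Lemma 3.2 to the union of their shortest state covers.

For the lower bound, take the last reference above and fix $j=\min(g,\lfloor d\rfloor-1)=\Omega(d)$ chains. Divert the first $a$-transition of the fuse to the start of the first chain. In each of the $j$ chains, choose one of the $\ell$ transitions into the sink uniformly. Divert it to the start of the next chain, or to the goal in the case of the last chain.

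The goal is always reachable, and a fixed word is direct for at most one of the $\ell^j$ choices. The argument for (3) gives $T+n\ge\frac23\ell^j=n^{\Omega(d)}$. ∎
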